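\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\WH}{\mathcal{WH}_\beta}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Var}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\let\leq\leqslant
\let\geq\geqslant

\title[Mixing of the random walk on feasible bases]{Mixing of the random walk on feasible bases for a polytope related to the Hamilton cycle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Embedding the Hamilton cycle problem in a discounted Markov decision process leads to a polytope $\WH(G)$, and to the proposal to find Hamilton cycles by a random walk on its feasible bases. This is efficient if enough bases encode Hamilton cycles and the walk mixes rapidly. We study both conditions for digraphs on $n$ nodes and discount factors $1-n^{-30}\leq\beta<1$. For a random digraph with a hidden Hamilton cycle and fixed arc probability, we prove that with high probability an inverse polynomial proportion of the bases encode Hamilton cycles, and that from almost every starting basis the walk mixes and finds a Hamilton cycle in polynomial time. For regular digraphs of linear degree whose associated bipartite graph is connected, the walk mixes in polynomial time from every start. There are Hamiltonian digraphs with mixing time $n^{\Omega(n)}$, but a suitable bias in the choice of the entering variable gives polynomial mixing time for every digraph that has a feasible basis.
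\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The \emph{Hamilton Cycle Problem} asks whether a given digraph $G$ has a directed cycle through all of its $n$ nodes. Filar and Krass~\cite{FK} recast it as a question about Markov decision processes. Feinberg~\cite{Fe} obtained from the discounted version a polytope, depending on $G$ and a discount factor $\beta\in(0,1)$, which has the Hamilton cycles of $G$ among its extreme points. Eshragh, Filar and Haythorpe~\cite{EFH} tightened this description by the so-called wedge constraints. The result is the polytope $\WH(G)$.

Eshragh and Filar~\cite{EF} suggested searching such polytopes by random pivoting. For $\WH(G)$ it is enough to reach a \emph{quasi-Hamiltonian} basis, one whose largest variables trace out a Hamilton cycle. Eshragh, Filar, Kalinowski and Mohammadian~\cite{EFKM} isolated two conditions under which the search is efficient: (1)~quasi-Hamiltonian bases are sufficiently frequent, and (2)~the walk mixes rapidly. They conjectured~(1) for the random digraph $\bar G_{n,p}$ with a hidden Hamilton cycle. Kalinowski and Mohammadian~\cite{KM} prepared the ground by describing the feasible bases for $\beta$ close to~$1$. Each of them is a spanning augmented tree in a generalized network and contains a cycle cover of arcs with values close to~$1$. They left both conditions open, and we know of no published bound on the mixing time.

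Rapid mixing of pivoting is known for rather few polytopes, one example being transportation polytopes with a bounded number of sources~\cite{CDMS}. The work closest to our method is by Narayanan, Shah and Srivastava~\cite{NSS}. In order to bound diameters, they deduced from a theorem of Izmestiev~\cite{Iz} a spectral gap for a continuous time chain on the vertices of any polytope. The rates and the stationary distribution of that chain are geometric quantities, which can be very far from uniform. Our task is to pass from a gap of this kind to the unweighted walk.

In this paper we prove the following results, all for $1-n^{-30}\leq\beta<1$. Let $p\in(0,1)$ be fixed. With high probability, condition~(1) holds for $\bar G_{n,p}$, and from almost every starting basis the unweighted walk mixes and finds a Hamilton cycle in polynomial time (Theorem~\ref{thm:random}). For every $d$-regular digraph whose associated bipartite graph is connected, the mixing time from the worst start is $n^{O(n/d)}$ (Theorem~\ref{thm:regular}). This is polynomial for linear degree, and in particular for the complete digraph. In general, condition~(2) fails: some Hamiltonian digraphs have mixing time $n^{\Omega(n)}$ (Theorem~\ref{thm:slow}). It can be restored for every digraph with a feasible basis by weighting the choice of the entering variable (Theorem~\ref{thm:weighted}). Our exponents are large, and much faster algorithms for dense random digraphs are known~\cite{AV}. The purpose here is to decide whether the polyhedral approach works. The case $p\to0$ remains open.

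Section~\ref{sec:notation} fixes the notation. In Section~\ref{sec:general} we show that basic solutions are only mildly degenerate, prove a Poincar\'e inequality for weighted walks, and count the bases with a given cycle cover. Section~\ref{sec:classes} treats the unweighted walk.

\section{Notation and background}\label{sec:notation}
Let $G=(V,E)$ be a digraph on $V=\{1,\dots,n\}$ with no loops or parallel arcs. We assume throughout that $n$ is sufficiently large. The \emph{associated bipartite graph} $G^*$ has nodes $w_i,v_i$ for $i\in V$, and an edge $w_iv_j$ for each $(i,j)\in E$. A \emph{cycle cover} is a permutation $\pi$ of $V$ such that all $(i,\pi(i))$ are arcs. We identify it with this set of arcs, which is a perfect matching of $G^*$. We call $G$ \emph{$d$-regular} if all in- and out-degrees equal $d$.

Put $\Phi(i)=\sum_jx_{ji}$ and $\Psi(i)=\sum_jx_{ij}$. The polytope $\WH(G)$ consists of all $x\in\mathbb R^E_{\geq0}$ with $\Psi(1)=1$, $\Phi(1)=\beta^{n-1}$, and $\beta^{n-1}\leq\Psi(i)=\beta\Phi(i)\leq\beta$ for $i\neq1$. We write $N=n-2$ and $\delta=1-\beta$. With nonnegative slack variables $s_i,s_i'$, the constraints become
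\begin{align}
\Psi(1)&=1,&\Phi(1)&=\beta^{N+1},\label{eq:node1}\\
\Psi(i)+\beta s_i&=\beta,&\Phi(i)+s_i&=1&&(i\neq1),\label{eq:nodei}\\
s_i+s_i'&=1-\beta^N&&&&(i\neq1).\label{eq:slack}
\end{align}
We abbreviate this to $P=\{z\geq0:Az=b\}$. There are $m\leq2n^2$ variables, all bounded by~$1$ on $P$. A \emph{basis} is a set $B$ of $3n-1$ variables such that the submatrix $A_B$ is nonsingular. Its basic solution is $z(B)$, and $\B$ is the set of feasible bases. Two bases are \emph{adjacent}, $B\sim B'$, if they differ by one exchange. The feasible bases for $G$ are those for the complete digraph $K_n$ whose arcs lie in $G$.

For a basis $B$, let $Y$ be the set of nodes $i$ for which both $s_i$ and $s_i'$ are basic. Let $L$ and $U$ be the sets of nodes for which only $s_i$, respectively only $s_i'$, is basic. These are the sets $Y,L,U$ of~\cite{KM}, where $y_i=\beta s_i'$. Let $B^*$ be the graph consisting of the edges of $G^*$ that belong to $B$ and the edges $w_iv_i$ for $i\in Y$. The theory of generalized networks (\cite[Chapter~15]{AMO}, \cite[Section~3.2]{KM}) says that nonsingularity is equivalent to the following: every component of $B^*$ has exactly one cycle, and the numbers of edges $w_iv_i$ which this cycle traverses in the two directions differ by some $k\geq1$. Then $|\det A_B|$ is the product of a power $\beta^a$, $0\leq a\leq n$, and one factor $1-\beta^k$ for each component. In particular $|\det A_B|\leq1$, $Y\neq\emptyset$, and the arcs of $B$ form a forest in $G^*$.

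\begin{definition}[\cite{EFH}]
A feasible basis is \emph{quasi-Hamiltonian} if always leaving the current node along an arc of largest value produces a Hamilton cycle.
\end{definition}

Let $\bar G_{n,p}$ be the union of a uniformly random Hamilton cycle and a digraph containing each arc independently with probability $p$.

\begin{conjecture}[\cite{EFKM}]\label{con}
There are constants $c,c',k>0$ such that for $1-e^{-cn}<\beta<1$, with high probability, the expected proportion of quasi-Hamiltonian bases among the feasible bases of $\WH(\bar G_{n,p})$ is at least $c'/n^k$.
\end{conjecture}

\begin{definition}
Give each variable $j$ a weight $\omega_j>0$. In one step from $B\in\B$, the \emph{$\omega$-walk} picks a variable $j$ with probability proportional to $\omega_j$, and moves to a uniformly random feasible basis contained in $B\cup\{j\}$. If all weights are equal, we call it the \emph{uniform walk}.
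\end{definition}

The uniform walk is thus a lazy version of pivoting on a uniformly random variable. The $\omega$-walk is reversible with respect to $\omega(B)=\prod_{j\in B}\omega_j$. Its quadratic form is a sum of squares, so its eigenvalues are nonnegative. For $\C\subseteq\B$ and $f\colon\C\to\mathbb R$, put
\[
\Var_\omega(f;\C)=\min_{c\in\mathbb R}\sum_{B\in\C}\omega(B)(f(B)-c)^2,\qquad
\En_\omega(f;\C)=\sum_{\substack{B,B'\in\C\\B\sim B'}}\omega(B)(f(B)-f(B'))^2.
\]
We omit the subscript if all weights are $1$. Suppose that $\Var_\omega(f;\B)\leq R\,\En_\omega(f;\B)$ for all $f$, and that $\omega_i/\omega_j\leq R$ for all $i,j$. Then the spectral gap is at least $(Rn)^{-O(1)}$. After $(Rn)^{O(1)}$ steps from any start, every basis therefore has probability within a factor $1\pm2^{-n}$ of its stationary probability. We refer to~\cite{LP} for this and other standard facts about mixing times.

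Our geometric input is a consequence of the second Minkowski inequality.

\begin{theorem}[Izmestiev {\cite[Theorems 2.4 and A.10]{Iz}}]\label{thm:izm}
Let $K(\eta)=\{c:\langle c,u_i\rangle\leq\eta_i\text{ for all }i\}$, and suppose that $K(\mathbf 1)$ is a polytope of dimension at least $2$ in which the inequalities define distinct facets. Then the volume of $K(\eta)$ is twice continuously differentiable near $\eta=\mathbf 1$. Its Hessian at $\mathbf 1$ has exactly one positive eigenvalue, and the entries for distinct non-adjacent facets vanish.
\end{theorem}

\section{General results}\label{sec:general}
Subsection~\ref{subsec:basic} gives quantitative versions of the structural results of~\cite[Section~3]{KM}. They are used in Subsection~\ref{subsec:weighted} to turn Theorem~\ref{thm:izm} into a statement about pivoting, and in Subsection~\ref{subsec:count} to count bases.

\subsection{Basic solutions}\label{subsec:basic}
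Let $0<\delta\leq n^{-30}$ and let $\pi$ be a cycle cover. Contracting $\pi$ in $G^*$ gives a digraph $D_\pi$ on $V$, in which each $(i,j)\in E\setminus\pi$ becomes a \emph{thin arc} $i\to\pi^{-1}(j)$. In addition to the arcs of $D_\pi$, we consider the \emph{slack arcs} $i\to\pi^{-1}(i)$, $i\neq1$, which carry the variables $s_i$. Put $r=\pi^{-1}(1)$, and call the $N$ nodes outside $\{1,r\}$ \emph{ordinary}. Subtracting the equation for $\Phi(\pi(a))$ from the equation for $\Psi(a)$ gives
\begin{equation}\label{eq:contracted}
x^{\rm out}(a)-x^{\rm in}(a)+\beta s_a-s_{\pi(a)}=(1-\beta^{N+1})[a=r]-\delta[a\neq1].
\end{equation}
Here $s_1=0$, and $x^{\rm out}$ and $x^{\rm in}$ denote the outflow and inflow on thin arcs.

\begin{lemma}\label{lem:thick}
If a basis $B$ contains $\pi$, and $z(B)$ is nonnegative outside $\pi$, then $z(B)$ is at least $1-\frac23n^2\delta$ on $\pi$.
\end{lemma}
\begin{proof}
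All $\Phi(a)$ and $\Psi(a)$ lie in $[1-n\delta,1]$. The net thin outflows $\Psi(a)-\Phi(\pi(a))$ sum to zero, so their positive parts sum to at most $n^2\delta/2$. The thin flow is supported on a forest, and hence $x^{\rm out}(a)\leq n^2\delta/2$. Now use $x_{a\pi(a)}=\Psi(a)-x^{\rm out}(a)$.
\end{proof}

\begin{lemma}\label{lem:rational}
Every basic variable of a basis $B$ has the form $z_j=F(\beta)/g(\beta)$, where $F$ is a sum of at most $2n$ terms $\pm\beta^a$, and $g$ is $\pm\beta^a$ or $\pm\beta^a(1-\beta^k)$, with $|a|\leq2n$ and $1\leq k\leq n$. If $F$ vanishes to order at most $15$ at $\beta=1$, then $z_j$ has constant sign and $|z_j|\geq\delta^{16}$ for $0<\delta\leq n^{-30}$.
\end{lemma}
\begin{proof}
For $i\notin Y$, the basic slack variable equals $1-\beta^N$. Any other basic variable $z_j$ belongs to an edge $e$ of $B^*$, and $B^*-e$ has exactly one component $S$ which is a tree. Multiply the equations~\eqref{eq:node1}--\eqref{eq:nodei} for the nodes of $S$ by signed powers of $\beta$ so that the variables of the edges of $S$ cancel, and add them up. Each $s_i$ with $i\notin Y$ is $0$ or $1-\beta^N$, and if $z_j=s_i'$ we substitute $s_i=1-\beta^N-z_j$. Every node of $S$ then contributes one monomial to the right hand side, and we obtain $gz_j=F$ as claimed.

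The coefficient of $\delta^l$ in $F$ is an integer of absolute value at most $(2n)^{l+1}$. If the first nonzero term has degree $l\leq15$, the later terms sum to at most $\delta^l/2$ in absolute value. Since $|g|\leq2$, the second statement follows.
\end{proof}

\begin{proposition}\label{prop:structure}
Let the basis $B$ be feasible for some $\delta\in(0,n^{-30}]$.
\begin{enumerate}[(i)]
\item $B$ contains exactly one cycle cover $\pi$, and $B^*$ is connected.
\item For $j\notin\pi$, the limit $\phi_j=\lim_{\delta\to0}z_j/\delta$ is a nonnegative fraction with denominator at most $n$. On the thin and slack arcs, $\phi$ is a flow sending one unit from $r$ to each ordinary node. At most three basic variables have $\phi_j=0$.
\item Each basic variable is either identically zero, or at least $\delta^{16}$ for all $\delta\in(0,n^{-30}]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $n$ and let $\delta\to0$. By Lemma~\ref{lem:rational}, every basic variable is positive or $O(\delta^{15})$. So the slack variables tend to $0$, and $x$ tends to a doubly stochastic matrix supported on a forest. This is the matrix of a cycle cover $\pi$, which is unique because a forest has at most one perfect matching. The first two statements in~(ii) follow from Lemma~\ref{lem:rational} and~\eqref{eq:contracted}. On slack arcs we have $0\leq\phi\leq N$.

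Call an arc \emph{tight} if it has $\phi=0$, or if it is a slack arc with $\phi=N$. All other arcs are basic. If every arc across a cut is tight, then the net flow across it is divisible by $N$, so all ordinary nodes lie on one side. Thus the non-tight arcs connect the ordinary nodes. There are at least $n-3$ of them among the $n$ arcs of $B^*/\pi$, which completes~(ii). As $G$ has no loops, at most one thin or slack arc joins $1$ and $r$. Hence every cycle of $B^*/\pi$ contains an ordinary node, and~(i) follows.

For~(iii) it suffices to show that $F$ is zero or vanishes to order at most $15$ at $\beta=1$. The order is at most $2$ if $j\in\pi$ or $\phi_j>0$. So let $\phi_j=0$, and let $e$ be the corresponding tight arc. We use Descartes' rule: the multiplicity of a positive root is at most the number of sign changes in the coefficients. If $e$ is a bridge of $B^*/\pi$, then all ordinary nodes are on the side containing the cycle. So $S$ has at most four nodes, $F$ has at most four terms, and we are done.

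Otherwise $T=B^*/\pi-e$ is a spanning tree. Define $h\colon V\to\mathbb Z$ by requiring that $h(r)=0$, that $h$ is constant along thin arcs of $T$, and that it increases by one along slack arcs of $T$. Multiply~\eqref{eq:contracted} by $\beta^{h(a)}$ and sum over $a$. Up to a monomial factor, this gives
\begin{equation}\label{eq:F}
F=1-\beta^{N+1}-\delta\sum_{i\neq1}\beta^{h(i)}+(1-\beta^N)\sum_{i\neq1}\chi_i\bigl(\beta^{h(\pi^{-1}(i))}-\beta^{h(i)+1}\bigr).
\end{equation}
Here $\chi_i=\phi/N\in\{0,1\}$ if the slack arc leaving $i$ is not in $T$. For slack arcs in $T$ the bracket vanishes, so we may choose $\chi_i$ freely. Let $\psi$ be the signed flow on $T$ sending one unit from $r$ to each ordinary node, and take $\chi=(\phi-\psi)/N$. This is a circulation which is integral outside $T$, hence integral. It vanishes on every thin arc along which $h$ changes, so $\sum_i\chi_i\beta^{h(\pi^{-1}(i))}=\sum_i\chi_i\beta^{h(i)}$. Now~\eqref{eq:F} becomes
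\begin{equation}\label{eq:F2}
F/\delta=\sum_{k=0}^N\beta^k-\sum_{i\neq1}\Bigl((1-\chi_i)\beta^{h(i)}+\chi_i\beta^{h(i)+N}\Bigr).
\end{equation}

Call an arc of $T$ \emph{exceptional} if all ordinary nodes lie on one side of it. There are at most two such arcs. On any other slack arc of $T$ we have $0<|\psi|<N$ and $0\leq\psi+N\chi\leq N$. So $\chi=0$ if the arc points away from $r$, and $\chi=1$ if it points towards $r$.

Let $h_-$ and $h_+$ be the minimum and maximum of $h$, and follow $T$ from $r$ to nodes where they are attained. For each $k\in[0,h_+)$ we meet a slack arc pointing away from $r$ whose tail has level $k$. For each $k\in[h_-,0)$ we meet one pointing towards $r$ whose tail has level $k$. Disregard the exponents $h_+$ and $N$, and the exponents $h(i)$ and $h(i)+N$ for the tails $i$ of exceptional slack arcs. For every other $k$, the coefficient of $\beta^k$ in~\eqref{eq:F2} is $1$ if $h_+<k<N+h_-$, and at most $0$ otherwise. At most six exponents were disregarded, so there are at most $14$ sign changes.
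\end{proof}

Thus $\B$ is the same for all $\beta\in[1-n^{-30},1)$, a range which for large $n$ contains the one in Conjecture~\ref{con}. \emph{From now on we fix $\delta=n^{-30}$.} Let $\B_\pi$ be the set of feasible bases containing $\pi$. These sets partition $\B$. By Lemma~\ref{lem:thick}, the bases in $\B_\pi$ are quasi-Hamiltonian precisely if $\pi$ is a Hamilton cycle. Since $B^*$ is connected, $\delta/2\leq|\det A_B|\leq1$ for all $B\in\B$.

We shall need a second polytope with the same bases. For $n^2\delta\leq t\leq1$, define $P^t$ by subtracting $1-t$ from all right hand sides in~\eqref{eq:node1} and~\eqref{eq:nodei}.

\begin{lemma}\label{lem:shift}
The set of feasible bases of $P^t$ is $\B$. In each of their basic solutions, at most three basic variables vanish and the others are at least $\delta^{16}$.
\end{lemma}
\begin{proof}
For $B\in\B_\pi$, the new basic solution arises by subtracting $1-t$ on $\pi$. By Lemma~\ref{lem:thick} these coordinates remain at least $n^2\delta/3$, so the support is unchanged. For every objective function some $B\in\B$ is dual feasible, and hence optimal for $P^t$. So the vertices of $P^t$ and $P$ have the same supports. A basis is feasible if and only if it contains the support of a vertex.
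\end{proof}

\subsection{Weighted walks}\label{subsec:weighted}
The next lemma is a variant of~\cite[Lemma~2.4]{NSS} with a different normalization. The numbers $\lambda(B)$ are proportional to the Wachspress coordinates of $\omega$, whose relation to Izmestiev's matrix is used in~\cite{Wi}.

\begin{lemma}\label{lem:poincare}
Let $\omega>0$ be such that all feasible bases of $\tilde P=\{z\geq0:Az=A\omega\}$ are nondegenerate. For such a basis, let $\tilde z(B)$ be its vertex, let $B^j$ be its neighbour with entering variable $j$, and put $\lambda(B)=|\det A_B|\,\omega(B)$. If $\sum_B\lambda(B)f(B)=0$, then
\[
\sum_B\lambda(B)f(B)^2\leq\frac12\sum_B\sum_{j\notin B}\frac{\lambda(B)\,\omega_j}{\tilde z_j(B^j)}\bigl(f(B)-f(B^j)\bigr)^2,
\]
and the coefficients on the right are symmetric in $B$ and $B^j$.
\end{lemma}
\begin{proof}
Let $\ell=\dim\ker A$. For $\ell\leq1$ a direct calculation gives equality, so let $\ell\geq2$. Put
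\[
K(\eta)=\{c\in(\ker A)^*:c(\tilde z(B)-\omega)\leq\eta_B\text{ for all }B\}.
\]
Then $K(\mathbf1)$ is the polar of $\tilde P-\omega$. Its facet for $B$ is the simplex with vertices $a_j$, $j\notin B$, where $a_j(u)=-u_j/\omega_j$. The derivative of the volume with respect to $\eta_B$ is $\ell$ times the volume of the pyramid over this facet with apex $0$. Complementary minors of $A$ and of a basis of $\ker A$ are proportional in absolute value, so this derivative is proportional to $|\det A_B|/\prod_{j\notin B}\omega_j$. We scale the volume so that it equals $\lambda(B)$.

Let $Q$ be the Hessian of the volume. Lowering $\eta_{B^j}$ by a small amount $\sigma$ shrinks the facet for $B$ towards $a_j$, by the factor $1-\sigma\omega_j/\tilde z_j(B^j)$. Therefore $Q_{B,B^j}=(\ell-1)\lambda(B)\omega_j/\tilde z_j(B^j)$. Homogeneity gives $Q\mathbf1=(\ell-1)\lambda$. Thus $\mathbf1^{\top}Q\mathbf1>0$ and $f^{\top}Q\mathbf1=0$, and Theorem~\ref{thm:izm} implies
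\[
0\geq f^{\top}Qf=(\ell-1)\sum_B\lambda(B)f(B)^2-\frac12\sum_{B\neq B'}Q_{B,B'}(f(B)-f(B'))^2.\qedhere
\]
\end{proof}

Put $\varepsilon=\delta^{18}$.

\begin{proposition}\label{prop:poincare}
Let $\B\neq\emptyset$, $z^*\in P^t$ and $\omega=z^*+\varepsilon\mathbf1$. Suppose that either
\begin{enumerate}[(a)]
\item $\C=\B$, or
\item $t=1$, $\C=\B_\pi$, and $z^*_j\leq n^{-3}$ for all $j\notin\pi$.
\end{enumerate}
Then $\Var_\omega(f;\C)\leq n^{O(1)}\En_\omega(f;\C)$ for all $f$, with an absolute constant in the exponent.
\end{proposition}
\begin{proof}
Choose $\tilde\omega$ generically with $\omega_j\leq\tilde\omega_j\leq\omega_j+\varepsilon/m$. Then $\tilde P=\{z\geq0:Az=A\tilde\omega\}$ is nondegenerate. Let $\tilde\B$ be its set of feasible bases. By Cramer's rule, the entries of $A_B^{-1}A$ are at most $2/\delta$ in absolute value for $B\in\B$. So the basic solutions of $B$ for $P^t$ and $\tilde P$ differ by at most $4m\varepsilon/\delta\leq\delta^{16}/2$ in each coordinate.

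We claim that $\tilde\B\subseteq\B$, and that every vertex $v$ of $P^t$ has a basis $B_v\in\tilde\B$. Take an objective function minimized at $v$, and let $S$ be the support of $v$. Minimize the same function over $\tilde P$, with the sign constraints on $S$ removed. This program is feasible, and it is bounded because an optimal dual solution for $v$ remains dual feasible. So it has an optimal basis $B\supseteq S$, which is a basis of $v$. The variables in $S$ stay positive by Lemma~\ref{lem:shift}, and therefore $B$ is optimal for $\tilde P$. As the objective function varies, this proves both claims.

The bases of $v$ are those containing $S$. There are at most $m^3$ of them, and any two are joined by at most three exchanges among them. Each exchange alters $\omega(B)$ by a factor $n^{O(1)}$. Put $g(B)=f(B_v)$ for all bases $B$ of $v$. Then $\sum_{B\in\C}\omega(B)(f(B)-g(B))^2$, and hence also $\En_\omega(g;\C)$, is at most $n^{O(1)}\En_\omega(f;\C)$. It is therefore enough to prove the proposition for $g$.

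Apply Lemma~\ref{lem:poincare} with weights $\tilde\omega$, for which $\delta/2\leq\lambda(B)/\omega(B)\leq3$. Shift $g$ to have $\lambda$-mean zero on $\C\cap\tilde\B$, and extend it by zero outside $\C$. The left hand side is at least $n^{-O(1)}\Var_\omega(g;\C)$. If $B,B^j\in\C$ and $g(B)\neq g(B^j)$, these bases belong to different vertices of $P^t$. Then $z_j(B^j)>0$ in $P^t$, so $\tilde z_j(B^j)\geq\delta^{16}/2$. Such pairs contribute at most $n^{O(1)}\En_\omega(g;\C)$ to the right hand side, which settles~(a).

In case~(b) there are also pairs with $B\in\B_\pi$ and $B^j\in\B_{\pi'}$, $\pi'\neq\pi$. Since $\pi'\not\subseteq B$, we have $j\in\pi'\setminus\pi$. Thus $\tilde z_j(B^j)\geq1/2$ and $\tilde\omega_j\leq2n^{-3}$. By symmetry of the coefficients, these pairs contribute at most $4mn^{-3}\leq1/2$ times the left hand side, and can be absorbed into it.
\end{proof}

Case~(a) with $t=1$ gives our first theorem.

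\begin{theorem}\label{thm:weighted}
Let $G$ be any digraph with $\B\neq\emptyset$, and let $z^*$ be any point of $P$ for $\delta=n^{-30}$. The walk with weights $\omega=z^*+\varepsilon\mathbf1$ has mixing time $n^{O(1)}$.
\end{theorem}

\subsection{Counting bases with a given cycle cover}\label{subsec:count}
Call a connected multidigraph $D$ \emph{Eulerian} if in- and out-degree agree at every node. Let $\tau(D)$ be its number of spanning arborescences with a given root. A \emph{demand vector} assigns real numbers with sum zero to the nodes. A spanning tree is \emph{admissible} if the unique flow on it which meets the demands is nonnegative. The next lemma extends the classical fact that $\tau(D)$ does not depend on the root; see~\cite{To} for a related geometric argument.

\begin{lemma}\label{lem:euler}
Let $D$ be Eulerian. For every demand vector there are at least $\tau(D)$ admissible trees, and they carry at most $\tau(D)$ distinct flows.
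\end{lemma}
\begin{proof}
Call a demand vector generic if no nonempty proper subset has total demand zero. Move between generic vectors, crossing one hyperplane at a time. At the hyperplane for a set $S$, the trees that change status consist of admissible trees on $S$ and on its complement, joined by one arc. The arcs in one direction get replaced by those in the other, and these are equally many. So the number of admissible trees is the same for all generic vectors. It equals $\tau(D)$, as one sees by letting the root supply one unit to every other node.

For an arbitrary vector, the $\tau(D)$ trees which are admissible after a small generic perturbation are admissible before it. Every nonnegative tree flow is the unique minimizer of the total flow outside its support. Since $D$ is strongly connected, it is the limit of optimal flows for the perturbed demands, and so it is carried by one of these trees.
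\end{proof}

Comparing $\sum_i\Psi(i)$ with $\sum_i\Phi(i)$ shows that the row and column sums prescribed by~\eqref{eq:node1} and~\eqref{eq:nodei} are consistent if and only if
\begin{equation}\label{eq:sum}
\sum_{i\neq1}s_i=\sum_{k=0}^N(1-\beta^k)=:(n-1)\bar s.
\end{equation}
Both $\bar s$ and $1-\beta^N-\bar s$ equal $(1+O(n\delta))N\delta/2$. We call a feasible basis \emph{simple} if $|Y|=1$.

\begin{lemma}\label{lem:count}
Let $G$ be $d$-regular with $G^*$ connected, and let $\pi$ be a cycle cover.
\begin{enumerate}[(i)]
\item $\B_\pi$ contains at least $2^n(d-1)^nn^{-O(n/d)}$ simple bases.
\item For a set $I$ of $l$ thin arcs, the number of $B\in\B_\pi$ with $I\subseteq B$ and $|Y|=k+1$ is at most $n^{O(1)}\binom nk2^{n+l}(d-1)^{n-k-l}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The digraph $D_\pi$ is $(d-1)$-regular and Eulerian.

(i) Let $u=\lfloor(n-1)\bar s/(1-\beta^N)\rfloor=n/2+O(1)$. Choose $Y=\{i_0\}$ and any $L\subseteq V\setminus\{1,i_0\}$ of size $u$. Then~\eqref{eq:sum} determines $s_{i_0}\in[0,1-\beta^N]$, and~\eqref{eq:contracted} defines a demand vector on $D_\pi$. Each admissible tree, together with $\pi$, gives a basis, which is feasible by Lemma~\ref{lem:thick}. So there are at least $\binom{n-2}u\tau(D_\pi)$ simple bases.

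Let $\mu_1=1,\mu_2,\dots,\mu_n$ be the eigenvalues of the adjacency matrix of $D_\pi$ divided by $d-1$. The matrix tree theorem gives $n\tau(D_\pi)=(d-1)^{n-1}\prod_{i\geq2}|1-\mu_i|$. We have $\sum\mu_i=0$ and $\sum|\mu_i|^2\leq n/(d-1)$, so $O(n/d)$ eigenvalues have modulus above $1/2$. For those with $i\geq2$, we use that $1-\operatorname{Re}\mu_i$ is at least the spectral gap of the symmetrized matrix, which is at least $n^{-3}$ by connectivity. For the other eigenvalues, $\log|1-\mu_i|\geq-\operatorname{Re}\mu_i-|\mu_i|^2$, and these bounds sum to at least $-O(n/d)$. Hence $\tau(D_\pi)\geq(d-1)^nn^{-O(n/d)}$.

(ii) The cycle of $B^*/\pi$ contains a slack arc, say for $i_0\in Y$, and deleting it leaves a spanning tree. Record $i_0$, the value of $\phi$ on this arc, and the sets $Y$ and $L$. By Proposition~\ref{prop:structure}(ii) there are at most $n^4\binom nk2^{n-k}$ possibilities. The other $k$ basic slack arcs form a forest together with $I$. Identify the nodes in each of its components. This turns $D_\pi$ into an Eulerian multidigraph $D$ on $n-k-l$ nodes, and bounding the product of the in-degrees gives $\tau(D)\leq2^{k+l}(d-1)^{n-k-l}$. The remaining thin arcs of $B$ form a spanning tree of $D$. On it, $\phi$ is a nonnegative flow whose demands are determined by the recorded data. By Lemma~\ref{lem:euler} there are at most $\tau(D)$ such flows, and each determines $B$ up to three arcs.
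\end{proof}

\section{The uniform walk on three classes of digraphs}\label{sec:classes}
Proposition~\ref{prop:poincare} requires the weights to come from a feasible point, and in general no feasible point has all coordinates equal. We look instead for points that make $\omega(B)$ nearly constant on a large part of $\B$.

\subsection{Regular digraphs}
Here we use one point for each class $\B_\pi$, and a further point to connect the classes.

\begin{theorem}\label{thm:regular}
Let $G$ be $d$-regular with $G^*$ connected, and let $1-n^{-30}\leq\beta<1$. The uniform walk has mixing time $n^{O(n/d)}$. If a proportion $\rho>0$ of the cycle covers of $G$ are Hamilton cycles, then from every start it reaches a quasi-Hamiltonian basis in expected time at most $n^{O(n/d)}/\rho$.
\end{theorem}
\begin{proof}
Fix a cycle cover $\pi$. We first note that $D_\pi$ has diameter $O(n/d)$. Let $V_0,V_1,\dots$ be the layers of a breadth first search. As $D_\pi$ is Eulerian, at most $|V_{i-1}||V_i|$ arcs lead from $V_i$ to earlier layers. Counting the arcs with tail in $V_i$ gives $|V_{i-1}|+|V_i|+|V_{i+1}|\geq d-1$ for every nonempty layer.

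Set all $s_i=\bar s$. The demands prescribed by~\eqref{eq:contracted} have total absolute value $O(\bar s)$. Routing them along shortest paths gives a flow $\psi\geq0$ on $D_\pi$ with $\sum_e\psi_e=O(\bar sn/d)$. Put $x_e=\bar s+\psi_e$ on every thin arc. This meets the same demands, because $D_\pi$ is regular. The values on $\pi$ are then determined and close to $1$, and we have a point as in Proposition~\ref{prop:poincare}(b). On $\B_\pi$ its weights $\omega(B)$ vary by a factor $e^{O(n/d)}$. Let $f_\pi$ be the average of $f$ over $\B_\pi$. Summing over $\pi$, we obtain
\begin{equation}\label{eq:local}
\sum_\pi\sum_{B\in\B_\pi}(f(B)-f_\pi)^2\leq n^{O(n/d)}\En(f;\B).
\end{equation}

Next keep $s_i=\bar s$, start from $x_e=1/d$ on all arcs, and correct the row and column sums along a spanning tree of $G^*$. This gives a point of $P$ with $x_e=1/d+O(n^2\delta)$. Its weights $\omega(B)$ are proportional to $(1+o(1))(d\bar s)^{|Y|-1}$. This quantity is at most $2$ for every basis and at least $1/2$ for simple bases. By Proposition~\ref{prop:poincare}(a) there is a number $c$ with
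\begin{equation}\label{eq:global}
\sum_{B\text{ simple}}(f(B)-c)^2\leq n^{O(1)}\En(f;\B).
\end{equation}

Lemma~\ref{lem:count}(ii) with $l=0$ gives $|\B_\pi|\leq n^{O(1)}2^n(d-1)^ne^{n/(d-1)}$. By part~(i), the simple bases make up a proportion at least $n^{-O(n/d)}$ of every class. Hence
\[
\sum_\pi|\B_\pi|(f_\pi-c)^2\leq n^{O(n/d)}\sum_\pi\sum_{B\in\B_\pi\text{ simple}}\Bigl((f_\pi-f(B))^2+(f(B)-c)^2\Bigr).
\]
With~\eqref{eq:local} and~\eqref{eq:global} this proves $\Var(f;\B)\leq n^{O(n/d)}\En(f;\B)$, and the bound on the mixing time follows. All classes have the same size up to a factor $n^{O(n/d)}$. So a proportion at least $\rho n^{-O(n/d)}$ of the bases is quasi-Hamiltonian, which gives the second statement.
\end{proof}

For $K_n$ we have $\rho\geq1/n$, so both bounds are polynomial.

\subsection{Random digraphs}
A quantity is \emph{negligible} if it is $O(n^{-c})$ for every fixed $c$.

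\begin{theorem}\label{thm:random}
There is an absolute constant $k$, and for every fixed $p\in(0,1)$ a constant $K$, such that with high probability the following holds for $\WH(\bar G_{n,p})$ and all $\beta\in[1-n^{-30},1)$.
\begin{enumerate}[(i)]
\item A proportion at least $n^{-k}$ of the feasible bases is quasi-Hamiltonian.
\item For all but a negligible proportion of starting bases, the uniform walk has negligible total variation distance from the uniform distribution after $n^K$ steps, and with probability $1-o(1)$ it has visited a quasi-Hamiltonian basis by then.
\end{enumerate}
\end{theorem}

Part~(i) also bounds the expected proportion, so it gives Conjecture~\ref{con} for fixed $p$. The difficulty in~(ii) is that the degrees fluctuate by about $\sqrt n$. The coordinates of a feasible point have to compensate for this, and the resulting factors are multiplied over about $2n$ basic arcs. We show that they nearly cancel for almost all bases.

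We work with a uniformly random digraph $G_{n,M}$ with $M=(1+o(1))pn^2$ arcs, and put $\hat p=M/(n(n-1))$. Implied constants may depend on $p$. A given set of $j=O(n)$ arcs is present with probability
\begin{equation}\label{eq:contain}
\hat p^{\,j}\exp\bigl(-(1-\hat p)j^2/(2M)+o(1)\bigr).
\end{equation}
The first lemma is a second moment calculation of the kind introduced by Janson~\cite{Ja} and Riordan~\cite{Ri}.

\begin{lemma}\label{lem:second}
Let $H$ be a digraph on $V$ with all total degrees at most $\log n$ and at most $\log n$ cycles of length two, in which any $u$ nodes span at most $2u$ arcs. Let $X$ count the permutations $\sigma$ of $V$ with $\sigma(1)=1$ and $\sigma H\subseteq G_{n,M}$. Then $\Ex X^2=(1+o(1))(\Ex X)^2$, uniformly in $H$.
\end{lemma}
\begin{proof}
Let $H$ have $f$ arcs, and let $J=|H\cap\sigma H|$ for a uniformly random $\sigma$ fixing~$1$. Put $1+\theta=e^{2f/M}/\hat p$. By~\eqref{eq:contain},
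\[
\frac{\Ex X^2}{(\Ex X)^2}\leq e^{-\theta f^2/n^2+o(1)}\,\Ex(1+\theta)^J,\qquad
\Ex(1+\theta)^J=\sum_{S\subseteq H}\theta^{|S|}\Pr(\sigma S\subseteq H).
\]
For an arc set $S$, let $v(S)$ be the number of nodes other than $1$ that it touches. For connected $S$, let $\gamma(S)$ be $\theta^{|S|}(n-1)^{-v(S)}$ times the number of embeddings of $S$ into $H$ that extend to a permutation fixing~$1$. Extend $\gamma$ multiplicatively over components. Since $(n-1)\cdots(n-v)\geq(n-1)^ve^{-v^2/(n-1)}$, the term for $S$ is at most $\gamma(S)e^{v(S)^2/(n-1)}$.

Fix $\zeta\geq1$, and sum $\zeta^{v(S)}\gamma(S)$ over connected $S$. Single arcs avoiding node $1$ contribute at most $\zeta^2\theta f^2/(n-1)^2$, and cycles of length two avoiding node $1$ contribute $o(1)$. At most $(4e\log n)^u$ connected sets on $u$ nodes contain a given node, and each has at most $(\log n)^u$ embeddings with a given image of that node. So the sets avoiding node~$1$ with $u\geq3$ contribute at most $\sum_{u\geq3}n^2\,O(\log^2n/n)^u=o(1)$. Those containing node~$1$ contribute at most $\sum_{u\geq2}n\,O(\log^2n/n)^u=o(1)$. Consequently
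\[
\sum_{S\subseteq H}\zeta^{v(S)}\gamma(S)\leq\exp\bigl(\zeta^2\theta f^2/n^2+o(1)\bigr).
\]
Use $\zeta=1$ for the terms with $v(S)\leq n^{1/3}$. The choice $\zeta=e^2$ shows that the remaining terms sum to $O(\exp(-n^{1/3}))$. Thus $\Ex(1+\theta)^J\leq e^{\theta f^2/n^2+o(1)}$.
\end{proof}

Conditioned on having $M$ arcs, $\bar G_{n,p}$ has density $X/\Ex X$ with respect to $G_{n,M}$, where $X$ is the number of Hamilton cycles. By Lemma~\ref{lem:second}, the two distributions are at total variation distance $o(1)$. It is therefore enough to prove Theorem~\ref{thm:random} for $G=G_{n,M}$.

Let $\bar d=M/n$, let $d_i^+$ and $d_i^-$ be the out- and in-degrees in $G$, and put
\[
\alpha_i^\pm=1-d_i^\pm/\bar d,\qquad\Theta(B)=\sum_{(i,j)\in B}(\alpha_i^++\alpha_j^-).
\]
Call $B\in\B$ \emph{good} if $|Y|\leq\log n$ and $|\Theta(B)|\leq\log n$.

\begin{lemma}\label{lem:good}
With high probability, statement~(i) of Theorem~\ref{thm:random} holds and all but a negligible proportion of the feasible bases are good.
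\end{lemma}
\begin{proof}
All exponents $O(1)$ in this proof are absolute constants. Put $W=n!\,(2n)^n\hat p^{\,2n}$ and $\Delta=\lceil\log n/\sqrt{\log\log n}\,\rceil$. Then $c^\Delta/\Delta!$ is negligible for every fixed $c$. Apply Lemma~\ref{lem:count}(ii) to $K_n$. The number of bases with a given cycle cover, with $|Y|=k+1$, and containing $l$ given thin arcs is at most
\begin{equation}\label{eq:Kn}
n^{O(1)}(2n)^n(2/n)^l/k!\,.
\end{equation}
Such a basis has $2n-k-1$ arcs, so $\Ex|\B|\leq n^{O(1)}W$. The bases with $|Y|>\log n$ contribute a negligible multiple of $W$ to this expectation. So do the bases with an in- or out-degree above $\Delta$, because $2n\binom n\Delta(2/n)^\Delta$ is negligible.

Now fix a basis $B$ for $K_n$ with in- and out-degrees at most $\Delta$. Take each arc independently with probability $\hat p$, and condition on the arcs of $B$ being present. Then $\Theta(B)$ is an affine function of the other arc indicators. Its mean and the sum of the squares of its coefficients are both $O(\sum_i\deg_B(i)^2/n)=O(\Delta)$. By Hoeffding's inequality, $|\Theta(B)|>\log n$ has probability $\exp(-\Omega(\log^2n/\Delta))$, which is negligible. Conditioning the binomial model on having $M$ arcs increases expectations by a factor $O(n)$. Altogether, the expected number of bases that are not good is a negligible multiple of $W$.

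By Markov's inequality, it remains to show that with high probability there are at least $n^{-O(1)}W$ quasi-Hamiltonian bases. Lemma~\ref{lem:count}(i) provides $n^{-O(1)}n!\,(2n)^n$ simple quasi-Hamiltonian bases for $K_n$. By~\eqref{eq:Kn}, a negligible proportion of them have an in- or out-degree above $\Delta$. The same is true of those with at least $\Delta$ cycles of length two. Indeed, for a given Hamilton cycle, $n$ of the possible cycles of length two need one thin arc and the others need two, so~\eqref{eq:Kn} bounds this proportion by $n^{O(1)}4^\Delta/\Delta!$.

The remaining family is invariant under the permutations of $V$ fixing $1$. Its members satisfy the hypotheses of Lemma~\ref{lem:second}, as their arcs form forests in $K_n^*$. Apply that lemma to each orbit and use the triangle inequality for standard deviations. With high probability, the number of members present in $G$ is at least half its expectation, and by~\eqref{eq:contain} this is at least $n^{-O(1)}W$.
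\end{proof}

The choice of $t$ in the next lemma gives arcs and slack variables weights of the same order.

\begin{lemma}\label{lem:centre}
Let $t=n^2\delta$. With high probability there are $z^*\in P^t$ and $Z>0$ such that $\omega=z^*+\varepsilon\mathbf1$ satisfies $|\log(\omega(B)/Z)|=O(\log n)$ for all good $B$.
\end{lemma}
\begin{proof}
Chernoff's bound and union bounds give the following with high probability. First, all $\alpha_i^\pm$ are $O(\sqrt{\log n/n})$. Second, the sum of $\alpha^-$ over the out-neighbours of any node is $O(\log n)$, and so is the sum of $\alpha^+$ over its in-neighbours. For this, expose the neighbourhood first and then count the arcs into or out of it. Third, every set $S$ of at most $n$ nodes of $G^*$ is left by $\Omega(n|S|)$ edges.

The matrix with entries $1+\alpha_i^++\alpha_j^-$ on $E$ therefore has all row and column sums $\bar d+O(\log n)$. With $s_i=\bar s$, the sums required in $P^t$ are $(t/\bar d)(\bar d+O(1))$, and they are consistent by~\eqref{eq:sum}. Correcting the discrepancy is a flow problem in $G^*$ with demands $O(\log n)$. By the third property and the max-flow min-cut theorem, it has a solution of size $O(\log n/n)$ on every edge. So $P^t$ contains a point with $s_i=\bar s$ and
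\[
x_{ij}=\frac t{\bar d}\,\exp\Bigl(\alpha_i^++\alpha_j^-+O\Bigl(\frac{\log n}n\Bigr)\Bigr).
\]
Both $t/\bar d$ and $\bar s$ have order $n\delta$. A basis has $2n-|Y|$ arcs and $n-1+|Y|$ slack variables. Hence $\omega(B)=Z\exp(\Theta(B)+O(|Y|+\log n))$ with $Z=(t/\bar d)^{2n}\bar s^{\,n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Assume the conclusions of Lemmas~\ref{lem:good} and~\ref{lem:centre}. Only~(ii) remains. For $S\subseteq\B$, let $\partial S$ be the number of adjacent pairs with exactly one member in $S$. Let $f=\mathbf1_S-c$ on the good bases and $f=0$ elsewhere, where $c\in[0,1]$ makes the $\omega$-mean zero. On good bases and their neighbours, $\omega(B)$ is within a factor $n^{O(1)}$ of $Z$. Every basis has at most $m^2$ neighbours. So Proposition~\ref{prop:poincare}(a) gives
\begin{equation}\label{eq:expansion}
\partial S\geq\gamma|S|-\eta|\B|\qquad\text{whenever }|S|\leq|\B|/2,
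\end{equation}
where $\gamma\geq n^{-O(1)}$ and $\eta$ is negligible.

Let $S_0$ maximize $\frac\gamma2|S|-\partial S$ subject to $|S|\leq|\B|/2$. The maximum is nonnegative, so $|S_0|/|\B|\leq2\eta/\gamma$ is negligible. We claim that every $S\subseteq\B\setminus S_0$ with $|S|\leq|\B|/2$ is joined to $\B\setminus(S\cup S_0)$ by at least $\frac\gamma2|S|$ pairs. For $|S|\leq|\B|/4$, this follows by comparing $S_0$ with $S_0\cup S$. For larger $S$, it follows from~\eqref{eq:expansion}, since at most $m^2|S_0|$ pairs meet $S_0$.

Consider the uniform walk with all moves into $S_0$ rejected. By Cheeger's inequality, after $T=n^{O(1)}$ steps from any start outside $S_0$ it is within $2^{-n}$ of the uniform distribution on $\B\setminus S_0$. The unrestricted walk from a uniformly random start visits $S_0$ within $T$ steps with probability at most $(T+1)|S_0|/|\B|$. By Markov's inequality, for all but a negligible proportion of starts, the two walks agree for $T$ steps except with negligible probability. This proves the statement on mixing.

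From such a start, the positions at times $T,2T,\dots,\lceil n^{k+1}\rceil T$ can be coupled successively with independent uniform samples, with negligible probability of failure. By~(i), one of these samples is quasi-Hamiltonian with probability at least $1-e^{-n}$.
\end{proof}

\subsection{Digraphs with a bottleneck}
Finally we show that Theorem~\ref{thm:weighted} fails without weights.

\begin{theorem}\label{thm:slow}
For infinitely many $n$ there is a Hamiltonian digraph on $n$ nodes for which, with $1-n^{-30}\leq\beta<1$, the uniform walk has mixing time $n^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Let $k$ be large, $q=\lfloor\sqrt k\rfloor$ and $l=\lceil3k/4\rceil$. Start with the Hamilton cycle
\[
\pi=(1,\,2,\,a_1,\,b_1,\,\dots,\,a_k,\,b_k,\,c_0,\,c_1,\,\dots,\,c_q).
\]
Add the arcs $(2,c_0)$ and $(1,a_l)$, all arcs $(b_i,a_i)$, and all \emph{hub arcs} $(c_j,a_i)$ with $j\geq1$. The cycle $\pi$, one further arc and all slack variables form a basis, so every vertex of $P$ has a basis. The nodes $1$, $2$, $b_i$ and $c_j$ for $j\geq1$ have in-degree one. It follows that there is exactly one other cycle cover $\pi'$, consisting of $(1,2,c_0,\dots,c_q)$ and the cycles $(a_i,b_i)$. The symmetric difference of $\pi$ and $\pi'$ is a single cycle in $G^*$, which passes through all $v_{a_i}$.

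A basis with a neighbour in the other class contains all but one edge of this cycle. Its arcs form a forest in $G^*$, so it has at most one hub arc out of each $c_j$. There are at most $2(2k+2)(k+1)^q3^n=e^{O(n)}$ such bases. By the bottleneck bound for mixing times, it suffices to show that both classes have at least $q^{k-l}=n^{\Omega(n)}$ members.

Select one hub arc into each $a_i$. We define two faces of $P$, and for each a candidate point depending on $u\in[\beta^{n-3},\beta]$.

In the first face, only $\pi'$ and the selected arcs may carry flow. The candidate has $\Phi(a_i)=u$ for all $i$, and $(1-\beta^2)u$ on each selected arc.

In the second face, only $\pi$, the arc $(1,a_l)$ and the selected arcs may carry flow, and $\Phi(a_i)=1$ for $i\geq l$. The candidate has $x_{12}=u/\beta$, $x_{1a_l}=1-u/\beta$, and $\Phi(a_i)=u$ for $i<l$. The selected arc into $a_i$ then carries $0$ for $i=1$, $(1-\beta^2)u$ for $1<i<l$, $u/\beta-\beta^2u$ for $i=l$, and $1-\beta^2$ for $i>l$.

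In both cases, define the remaining values by $\Psi(1)=1$ and $\Psi(i)=\beta\Phi(i)$ for $i\neq1$. Then $0\leq1-\Phi(c_j)=O(n\delta)$. The sum $\sum_{i\neq1}(1-\Phi(i))$ is $O(qn\delta)$ for $u=\beta$, and at least $(\frac34-o(1))n^2\delta$ for $u=\beta^{n-3}$. For some $u$ it therefore equals $(n-1)\bar s\sim n^2\delta/2$, which by~\eqref{eq:sum} means that $\Phi(1)=\beta^{n-1}$. Each value of $\Phi$ along $c_0,\dots,c_q,1$ is at most $\beta$ times the previous one, so the wedge constraints hold at the nodes $c_j$. They hold at the other nodes by construction. Thus both faces are nonempty.

The bases of the vertices of the first face lie in $\B_{\pi'}$, and those of the second face lie in $\B_\pi$. At every point of either face, the selected arc into $a_i$ has the positive value $(1-\beta^2)\Phi(a_i)$ for all $i>l$. The $q^{k-l}$ ways of selecting these arcs therefore give distinct vertices in each class.
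\end{proof}

\section{Summary and conclusion}\label{sec:conclusion}
The random walk approach to the Hamilton Cycle Problem rests on the frequency of quasi-Hamiltonian bases and on rapid mixing. For $1-n^{-30}\leq\beta<1$ we have shown the following.
\begin{enumerate}
\item For fixed $p$, Conjecture~\ref{con} holds. With high probability, the uniform walk for $\bar G_{n,p}$ mixes and finds a Hamilton cycle in polynomial time from almost every start.
\item The uniform walk mixes in polynomial time from every start on regular digraphs of linear degree with $G^*$ connected.
\item On some Hamiltonian digraphs its mixing time is $n^{\Omega(n)}$.
\item Weights taken from any feasible point give polynomial mixing time on every digraph with a feasible basis.
\end{enumerate}
Our arguments do not remove the exceptional starting bases in Theorem~\ref{thm:random}. They also do not cover sparse random digraphs, where the factors caused by irregular degrees and by basic slack variables are no longer polynomially bounded in our estimates.

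\end{document}
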